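# Landmark-Covering, a Lossless Divide-and-Conquer Method for Large Jukes–Cantor Trees with Short Sequences

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Divide-and-conquer methods in phylogenetics compute trees on small subsets of the taxa with a *base method*, and then merge these trees. Replacing sequences by topologies appears to discard information. We prove that on large trees with short sequences it asymptotically discards none. Let $k$ sites evolve under the Jukes–Cantor model on a binary tree with $n$ leaves and edge lengths bounded below, where $k$ lies between a constant and a small power of $n$. With high probability, the unweighted trees on $n(k\log n)^{O(1)}$ subsets of constant size, chosen without looking at the data, *determine the entire alignment*, up to the order of the sites and the names of the nucleotides at each site. One polynomial time merger achieves this for every base method that respects the symmetries of the model and responds to signal near saturation. Examples are Neighbor-Joining, the Buneman method, Jukes–Cantor maximum likelihood, and four-taxon parsimony. In this range, each can therefore be boosted to the asymptotic accuracy of any method at all, with no extra sites. In particular, if the edge lengths lie on a fixed grid below the Kesten–Stigum bound, then $O(\log n)$ sites and $O(n\log^2 n)$ quartet trees suffice to recover the true tree. Methods confined to subsets of reliably close taxa need polynomially many sites on some of these trees.

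**Key words:** phylogenetic trees, divide-and-conquer, supertrees, quartets, boosting, sequence length, Jukes–Cantor.

## 1. INTRODUCTION

A phylogenetic method receives the sequences that a Markov process has generated at the $n$ leaves of an unknown tree, and must estimate the unrooted topology of that tree. Since real sequences are short, a central measure of a method is the number $k$ of sites it needs.

Large problems are often divided. A base method is run on small overlapping subsets of the taxa, and the resulting trees are merged. Huson *et al.* (1999) showed that this can also improve accuracy. Their Disk-Covering Method (DCM) chooses subsets of small evolutionary diameter, on which the base method can be trusted. It boosts the Buneman method to one that needs only polynomially many sites when edge lengths are bounded above and below.

It was later found that $O(\log n)$ sites suffice when the edge lengths are discretized and lie below the Kesten–Stigum bound (Mossel, 2004; Daskalakis *et al.*, 2011; Roch and Sly, 2017). The methods that achieve this combine numerical information from many taxa at once, which a merger of small topologies does not seem able to do. Two questions about the program of Huson *et al.* thus remain. How many extra sites do small subsets cost? And how far can a given base method be boosted?

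We show that, for large Jukes–Cantor trees with edge lengths bounded below, small subsets cost nothing and a weak base method can be boosted to match any method. We introduce the *Landmark-Covering Method* (LCM), which sees only the topologies that a base method returns on subsets of a fixed size $m\ge4$. If $k$ lies between a constant and $n^c$, for a small $c>0$, then with high probability LCM recovers the alignment from these topologies, up to the symmetries of the model (Theorem 2). Longer sequences are covered if the base method is run separately on blocks of at most $n^c$ sites.

The base method must be *symmetric* and *responsive*, as defined in Section 2. It need not be statistically consistent. With any such method on four taxa, $O(\log n)$ sites and $O(n\log^2n)$ quartets suffice for discretized edge lengths below the Kesten–Stigum bound (Corollary 2). The first bound is optimal up to a constant, and the second up to a factor of $\log n$.

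LCM works with the subsets that DCM avoids. Take three taxa so distant that their sequences are effectively random, and add a fourth taxon $a$. The tree computed on this quartet is typically no better than a guess. However, the guess depends on the sequence of $a$, and taxa with similar sequences tend to produce the *same* guess. The correlations among these errors encode the data.

Our results are asymptotic in $n$, and the constants are large. They establish what subset trees contain, and we do not propose LCM as a practical program.

Section 2 gives definitions. Section 3 describes LCM and proves the main theorem. Section 4 applies it to standard base methods, and Section 5 gives lower bounds. Section 6 discusses earlier work and open problems.

## 2. BASICS

### 2.1. The Jukes–Cantor model

**Definition 1.** *A* **Jukes–Cantor tree** *is an unrooted binary leaf-labeled tree with edge lengths $\lambda_e\in(0,\infty]$. To generate a site, cut the edges at the points of a Poisson process of rate $4/3$ per unit length, and give each resulting piece an independent uniform nucleotide. The $k$ sites are independent.*

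This is the usual model, with $\lambda_e$ the expected number of changes on $e$. Let $\Omega$ be the set of sequences of length $k$, let $x_a\in\Omega$ be the sequence of taxon $a$, and let $H$ denote Hamming distance.

Two leaves at distance $\lambda_{ab}$ lie in the same piece with probability $\theta_{ab}=e^{-4\lambda_{ab}/3}$. The estimate $\hat\theta_{ab}=1-4H(x_a,x_b)/(3k)$ is unbiased and has variance at most $1/k$. The corrected distance is $d_{ab}=-\frac34\ln\hat\theta_{ab}$. Distances *saturate* near $\frac38\ln k$, where $\theta_{ab}=k^{-1/2}$.

**Definition 2.** *A* **symmetry** *of $\Omega$ permutes the sites and, separately at each site, permutes the four nucleotides. Two alignments are* **equivalent** *if a single symmetry carries each sequence of the first to the corresponding sequence of the second.*

Equivalent alignments have the same probability under every Jukes–Cantor tree.

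### 2.2. Base methods and mergers

Fix $m\ge4$. A *base method* $\Phi$ takes $m$ sequences and returns an unweighted, possibly unresolved, tree on $\{1,\dots,m\}$. It may be randomized, independently on different runs. We write $p_t(x_1,\dots,x_m)$ for the probability that it returns $t$. A *merger* receives $k$ and the trees computed by $\Phi$ on some subsets of the taxa. It receives no sequences, distances, edge lengths, or support values.

**Definition 3.** *$\Phi$ is* **symmetric** *if its output has the same distribution on equivalent inputs, and if reordering its input sequences relabels its output accordingly, in distribution.*

**Definition 4.** *$\Phi$ is* **responsive** *if there are constants $b$ and $\eta>0$ such that the following holds for all large $k$. There are two Jukes–Cantor trees on $\{1,\dots,m\}$, with all interleaf distances at least $\frac38\ln k-b$, and an output $t$ whose probabilities under the two trees differ by at least $\eta$.*

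Thus a responsive method reacts to some signal that is within a constant factor of the sampling noise. It need not react correctly.

### 2.3. Kernels on sequences

Identify the nucleotides with $\mathbb F_2^2$, so that $\Omega$ is a group. For $\alpha\in\Omega$, let $\chi_\alpha(x)=(-1)^{\sum_i\alpha_i\cdot x_i}$. These *characters* form an orthonormal basis under the uniform distribution, and $\chi_\alpha\chi_\beta=\chi_{\alpha+\beta}$. The *weight* $|\alpha|$ is the number of sites at which $\alpha$ is nonzero. There are $\nu_j=\binom kj3^j$ characters of weight $j$. Put
$$P_j(x,y)=\sum_{|\alpha|=j}\chi_\alpha(x)\chi_\alpha(y).$$
A site contributes $3$ to $P_1$ if $x$ and $y$ agree there, and $-1$ otherwise. Hence
$$P_1(x,y)=3k-4H(x,y).\tag{1}$$

**Definition 5.** *A function $G$ on $\Omega\times\Omega$ is a* **radial kernel** *with* **eigenvalues** *$\omega_0,\dots,\omega_k$ if $G=\sum_j\omega_jP_j$.*

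Every $G$ that is invariant under all symmetries is radial. Indeed, invariance under translations makes $G$ a function of $x+y$. The linear symmetries act transitively on the characters of each weight, so the Fourier coefficients of this function depend only on the weight.

**Definition 6.** *A list $z_1,\dots,z_N\in\Omega$ is* **$\varepsilon$-uniform** *if $|\frac1N\sum_u\chi_\alpha(z_u)|\le\varepsilon$ for all $\alpha\ne0$. A symmetric $N\times N$ matrix $M$ is* **$\varepsilon$-close** *to $G$ on this list if, for every $u$,*
$$\frac1N\sum_v\big(M_{uv}-G(z_u,z_v)\big)^2\le\varepsilon^2 .$$

We write $M^\circ$ for the matrix obtained by subtracting the mean entry of $M$ from every entry and then dividing by $N$.

## 3. LANDMARK-COVERING, A LOSSLESS METHOD

LCM has two phases and one parameter $r$. The first phase computes subset trees, and the second is the merger. Throughout this section, $\Phi$ is symmetric and responsive.

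### 3.1. Phase I of LCM

Choose $mr$ distinct *reference taxa* uniformly at random. Divide them at random into a set $\mathcal L$ of $r$ *landmarks* and $r$ ordered groups $R_1,\dots,R_r$ of size $m-1$.

For each taxon $a$ and each $i$ with $a\notin R_i$, let $t_i(a)$ be the output of $\Phi$ on $(x_a,x_{R_i})$. This is a tree on $\{1,\dots,m\}$ in which leaf 1 stands for $a$. If $a\in R_i$, let $t_i(a)$ be the star. The *agreement* of two taxa is
$$M_{ab}=\frac1r\,\big|\{i: t_i(a)=t_i(b)\}\big|.$$

### 3.2. Phase II of LCM

Steps 1–3 are carried out once for each taxon $a$.

- **Step 1: Compute agreements.** Let $M$ be the agreement matrix on $\mathcal L\cup\{a\}$, and let $N$ be its size.
- **Step 2: Project.** Let $\sigma$ be the largest eigenvalue of $M^\circ$. Choose $\tau\in[\sigma/2,\sigma]$ as far as possible from the spectrum of $M^\circ$. Let $\Pi$ be $N$ times the orthogonal projection onto the eigenvectors with eigenvalue above $\tau$.
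- **Step 3: Square and project again.** Put $M'_{uv}=(\Pi_{uv})^2+\Pi_{uv}$. Let $\Pi'$ be $N$ times the projection onto the top $3k$ eigenvectors of $(M')^\circ$. Round its entries to integers, and read off Hamming distances using (1).
- **Step 4: Factor.** From the distances between all taxa and the landmarks, compute an alignment by Lemma 4 below.

If a step is undefined, the output is arbitrary. We now show that Step 2 produces a sum of kernels $P_j$ of bounded weight, and that Step 3 turns any such sum into $P_1$.

#### 3.2.1. The agreement kernel

With $R$ uniform in $\Omega^{m-1}$, define
$$K(x,y)=\mathbb E_R\sum_tp_t(x,R)\,p_t(y,R).$$

**Lemma 1.** *$K$ is radial, with eigenvalues $\kappa_j\ge0$ and $K(x,x)\le1$. Let $\kappa_*=\max_{j\ge1}\kappa_j$. There are constants $J$ and $w>0$, depending only on $\Phi$, such that for all large $k$,*
$$\sum_{j=1}^J\nu_j\kappa_j\ge w,\qquad \kappa_*\ge4k^{-J},\qquad \kappa_j\le\kappa_*/4\ \text{ for } j>J.$$

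**Proof.** Since $\Phi$ is symmetric and $R$ is uniform, $K$ is invariant under symmetries, and so it is radial. Moreover
$$\kappa_{|\alpha|}=\mathbb E_R\sum_t\big(\mathbb E_x\,p_t(x,R)\chi_\alpha(x)\big)^2\ge0,\qquad \sum_j\nu_j\kappa_j=K(x,x)\le1.\tag{2}$$

Under one of the two trees in Definition 4, the probability of $t$ differs by at least $\eta/2$ from its probability on uniform input. Let $L$ be the density of the alignment generated by this tree, relative to the uniform distribution on $\Omega^m$. Then $|\langle p_t,L-1\rangle|\ge\eta/2$.

At one site, the $m$ leaves lie in different pieces except with probability $O(k^{-1/2})$. The density of one site is therefore $1+h$, where $\mathbb Eh=0$ and $\mathbb Eh^2\le b'/k$ for a constant $b'$. Write
$$L=\sum_{I\subseteq\{1,\dots,k\}}h_I,$$
where $h_I$ is the product of $h$ over the sites in $I$. Each $h_I$ is a combination of characters $(\alpha^1,\dots,\alpha^m)$ of $\Omega^m$ whose supports have union exactly $I$. Thus the $h_I$ are orthogonal, and
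$$\sum_{|I|=j}\|h_I\|^2\le \binom kj\left(\frac{b'}{k}\right)^j\le\frac{(b')^j}{j!}.$$

Choose $J\ge2$ with $\sum_{j\ge J}(b')^j/j!\le\eta^2/16$. Let $F$ be the projection of $p_t$ onto the characters whose supports have a union of size between $1$ and $J-1$. By Cauchy–Schwarz,
$$\eta/2\le\|F\|e^{b'/2}+\eta/4 .$$
Each character occurring in $F$ has $1\le|\alpha^i|<J$ for some $i$. So, for some $i$, the squared Fourier coefficients of $p_t$ with $1\le|\alpha^i|<J$ sum to at least $w=\eta^2e^{-b'}/(16m)$. After relabeling $t$, we may take $i=1$. By Parseval's identity and (2),
$$\sum_{1\le j<J}\nu_j\kappa_j\ge w .$$

Since $\sum_{j<J}\nu_j=O(k^{J-1})$, we have $\kappa_*\ge4k^{-J}$ for large $k$. Finally, the sequence $\nu_j$ is unimodal. For $j>J$ and large $k$ it follows that $\nu_j\ge\min(\nu_{J+1},3^k)\ge k^J$, and so $\kappa_j\le k^{-J}$ by (2). ∎

#### 3.2.2. Isolating the Hamming distance

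Lemma 1 does not say that $\kappa_1$ is the largest eigenvalue, or even that it is nonzero. The next lemma is what lets one merger serve every responsive base method.

**Lemma 2.** *Let $S$ be a nonempty subset of $\{1,\dots,J\}$, and let $P=\sum_{j\in S}P_j$. The kernel $P(x,y)^2+P(x,y)$ is radial, with nonnegative integer eigenvalues $\mu_j$. If $k$ is large in terms of $J$, then $\mu_1\ge\mu_j+1$ for every $j\ge2$.*

**Proof.** Let $s_j$ be $1$ if $j\in S$ and $0$ otherwise. Expanding the square gives
$$\mu_{|\beta|}=s_{|\beta|}+c(\beta),\qquad c(\beta)=\sum_\alpha s_{|\alpha|}\,s_{|\alpha+\beta|}.$$

We first compare weights 1 and 2. Let $\beta'$ have support $\{1\}$ and $\beta''$ have support $\{1,2\}$. Fix $\alpha$ outside the first two sites, with weight $i$ there, and write $(s,s',s'')=(s_i,s_{i+1},s_{i+2})$. Adding a nonzero element at a site turns zero into nonzero in one case, nonzero into zero in one case, and nonzero into nonzero in two cases. The 16 choices of $\alpha$ at the first two sites therefore contribute
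$$2ss'+2s'^2+6s's''+6s''^2\quad\text{to } c(\beta'),$$
$$2ss''+2s'^2+8s's''+4s''^2\quad\text{to } c(\beta'').$$
The difference is $2(s-s'')(s'-s'')$. Since $s_0=0$, the term for $i=0$ combines with $s_1-s_2$ to give $(s_1-s_2)(1-2s_2)=|s_1-s_2|$. Hence
$$\mu_1-\mu_2=|s_1-s_2|+2\sum_{i=1}^{k-2}\binom{k-2}{i}3^i\,(s_i-s_{i+2})(s_{i+1}-s_{i+2}).$$
Every term is nonnegative, because each $s_j$ is 0 or 1. If $s_1\ne s_2$, the first term is 1. Otherwise, the sequence $s_1,s_2,\dots,s_{J+1}$ is not constant, and it first changes at some index $i+2\ge3$. The $i$th term is then positive. In both cases $\mu_1\ge\mu_2+1$.

Now let $|\beta|\ge3$ and $j_*=\max S$. If $|\beta|>2j_*$, then $\mu_{|\beta|}=0$, and we are done. So suppose $|\beta|\le2j_*$, which forces $j_*\ge2$.

At each site in the support of $\beta$, at least one of $\alpha$ and $\alpha+\beta$ is nonzero. One of the two is therefore nonzero at two or more of these sites. So every $\alpha$ counted by $c(\beta)$ has weight at most $j_*-2$ outside the support of $\beta$, and $\mu_{|\beta|}=O(k^{j_*-2})$. On the other hand, counting those $\alpha$ of weight $j_*$ with $\alpha_1\notin\{0,\beta'_1\}$ gives
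$$\mu_1\ge2\binom{k-1}{j_*-1}3^{j_*-1}.$$
This exceeds $\mu_{|\beta|}$ for large $k$. ∎

#### 3.2.3. Eigenspaces from a sample

**Lemma 3.** *Let $G$ be radial, with eigenvalues $\omega_j\ge0$ and $G(x,x)\le1$. Let $M$ be $\varepsilon$-close to $G$ on an $\varepsilon$-uniform list $z_1,\dots,z_N$, where $\varepsilon\le1/4$. Let $D$ be the diagonal matrix with entries $\omega_{|\alpha|}$, $\alpha\ne0$.*

1. *After padding with zeros, the sorted eigenvalues of $M^\circ$ and $D$ differ by at most $4\varepsilon$.*
2. *Suppose that $4\varepsilon\le\gamma\le1$, and that $\tau>0$ is at distance at least $2\gamma$ from $\{0,\omega_1,\dots,\omega_k\}$. Let $\Pi$ be $N$ times the projection onto the eigenvectors of $M^\circ$ with eigenvalue above $\tau$. Then for all $u,v$,*
$$\Big|\Pi_{uv}-\sum_{j\ge1:\ \omega_j>\tau}P_j(z_u,z_v)\Big|\le13\varepsilon\gamma^{-3}.$$

**Proof.** Let $\phi_u$ be the vector $(\sqrt{\omega_{|\alpha|}}\,\chi_\alpha(z_u))_{\alpha\ne0}$. Then $\|\phi_u\|\le1$ and $\langle\phi_u,\phi_v\rangle=G(z_u,z_v)-\omega_0$. Define
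$$B_{uv}=\frac1N\langle\phi_u,\phi_v\rangle,\qquad V=\frac1N\sum_u\phi_u\phi_u^{\mathsf T}.$$
These two matrices have the same nonzero eigenvalues. The diagonal of $V$ is that of $D$, and its other entries are at most $\varepsilon\sqrt{\omega_{|\alpha|}\omega_{|\beta|}}$ in absolute value. Hence $\|V-D\|_F\le\varepsilon$ in Frobenius norm.

The mean of $G(z_u,z_v)$ lies in $[\omega_0,\omega_0+\varepsilon^2]$, so the mean entry of $M$ is within $2\varepsilon$ of $\omega_0$. Let $a_u$ and $b_u$ be $\sqrt N$ times the $u$th rows of $M^\circ$ and $B$. Then
$$\|a_u-b_u\|\le3\varepsilon,\qquad\|b_u\|\le1,\qquad\|a_u\|\le2,\qquad\|M^\circ-B\|_F\le3\varepsilon .$$
Weyl's inequality now gives part 1.

For part 2, let $\psi_i(s)=s^{-i}$ for $s>\tau$ and $\psi_i(s)=0$ otherwise, where $i=1,2$. The spectra of $M^\circ$, $B$, $V$, and $D$ all avoid $(\tau-\gamma,\tau+\gamma)$. Off this interval, both functions are bounded by $\gamma^{-3}$ and are $\gamma^{-3}$-Lipschitz. Such a Lipschitz bound carries over to symmetric matrices in Frobenius norm, as one sees by expanding in the two eigenbases. Now
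$$\Pi_{uv}=a_u^{\mathsf T}\psi_2(M^\circ)a_v,\qquad b_u^{\mathsf T}\psi_2(B)b_v=\phi_u^{\mathsf T}\psi_1(V)\phi_v,$$
where the second identity follows from the singular value decomposition. The target sum is $\phi_u^{\mathsf T}\psi_1(D)\phi_v$.

Replacing $a_u,a_v$ by $b_u,b_v$ costs at most $9\varepsilon\gamma^{-3}$. Replacing $M^\circ$ by $B$ costs at most $3\varepsilon\gamma^{-3}$, and replacing $V$ by $D$ costs at most $\varepsilon\gamma^{-3}$. ∎

#### 3.2.4. From distances to sequences

**Lemma 4.** *Suppose the landmark sequences are $\varepsilon$-uniform with $\varepsilon\le1/(5k^2)$. Given the Hamming distance from every taxon to every landmark, an alignment equivalent to the true one can be computed in time $n(kr)^{O(1)}$.*

**Proof.** There are at most $5k^2$ characters of weight at most 2. Their Gram matrix on the landmarks is strictly diagonally dominant, so they are linearly independent there.

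Let $X$ be the $n\times3k$ matrix with entries $\chi_\alpha(x_a)$, $|\alpha|=1$. By (1), we know the columns of $XX^{\mathsf T}$ indexed by landmarks, and they have rank $3k$. Select $3k$ independent ones. They form a matrix $Z=XU$, where $U^{\mathsf T}$ consists of the corresponding rows of $X$. The matrix $U$ is invertible, and $U^{\mathsf T}U$ is a known submatrix of $Z$.

Compute the linear space of symmetric matrices $Q$ for which $ZQZ^{\mathsf T}$ has constant diagonal. Its diagonal entry at $a$ is
$$\sum_{|\alpha|=|\beta|=1}(UQU^{\mathsf T})_{\alpha\beta}\,\chi_{\alpha+\beta}(x_a).$$
Different unordered pairs $\alpha\ne\beta$ have different nonzero sums, each of weight at most 2. So $Q$ is in the space exactly when $UQU^{\mathsf T}$ is diagonal.

The matrices $QU^{\mathsf T}U$ are consequently all the matrices $U^{-1}DU$ with $D$ diagonal. Their common eigenvectors are the columns of $U^{-1}$, up to scale. These can be found in exact arithmetic, since rational $Q$ give rational eigenvalues.

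Multiply these eigenvectors by $Z$, and scale each result to equal 1 at a fixed taxon $a_0$. This gives the $3k$ vectors $(\chi_\alpha(x_a+x_{a_0}))_a$. By linear independence, two of them belong to the same site exactly when their entrywise product is a third. The three vectors of a site determine which taxa share a nucleotide there. These $k$ partitions specify the alignment up to equivalence. ∎

#### 3.2.5. Conditions under which Phase II succeeds

**Theorem 1.** *Let $J$ be as in Lemma 1, let $k$ be large in terms of $\Phi$, and let $\varepsilon\le k^{-9J-10}$. Suppose that for every taxon $a$, the sequences of $\mathcal L\cup\{a\}$ are $\varepsilon$-uniform and their agreement matrix is $\varepsilon$-close to $K$. Then Phase II returns an alignment equivalent to the true one.*

**Proof.** Consider Step 2, and put $\Lambda=\{0,\kappa_1,\dots,\kappa_k\}$. By Lemma 3, $|\sigma-\kappa_*|\le4\varepsilon$, so $\sigma/2\ge0.49\kappa_*$. By Lemma 1, at most $J$ elements of $\Lambda$ exceed $\kappa_*/4$. Some point of $[\sigma/2,\sigma]$ is therefore at distance at least $0.24\kappa_*/J$ from $\Lambda$. Applying part 1 of Lemma 3 twice, the chosen $\tau$ is at distance at least
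$$0.24\kappa_*/J-8\varepsilon\ \ge\ 2k^{-J-1}$$
from $\Lambda$. In particular $\kappa_*/4<\tau<\kappa_*$, and so $S=\{j\ge1:\kappa_j>\tau\}$ is a nonempty subset of $\{1,\dots,J\}$.

Let $P=\sum_{j\in S}P_j$. By part 2 of Lemma 3, every entry of $\Pi$ is within
$$\varepsilon_1=13\varepsilon k^{3J+3}\le13k^{-6J-7}$$
of the corresponding value of $P$.

For Step 3, put $W=k^{2J+2}$. Since $|P|=O(k^J)$, the kernel $G=(P^2+P)/W$ satisfies $G(x,x)\le1$, and $M'/W$ is $\varepsilon_1$-close to it. By Lemma 2, we may apply Lemma 3 to $G$ with threshold $(\mu_1-\frac12)/W$ and $\gamma=1/(4W)$.

Among the positive weights, only weight 1 lies above this threshold. So exactly $\nu_1=3k$ eigenvalues of $(M'/W)^\circ$ lie above it, and the matrix in Lemma 3 is $\Pi'$. Its entries differ from those of $P_1$ by at most
$$13\varepsilon_1(4W)^3=O(1/k).$$
Rounding thus gives the exact distances, and Lemma 4 completes the proof. ∎

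All the spectral gaps used here are at least inverse polynomial in $k$. The eigenvector computations therefore need only inverse polynomial accuracy, and Phase II takes time $n(kr)^{O(1)}$.

### 3.3. Performance guarantees of LCM

**Theorem 2.** *Let $\Phi$ be a symmetric, responsive base method on $m$ taxa, and let $f>0$. There are constants $C,k_0$, depending on $\Phi$, and $c>0,n_0$, depending on $\Phi$ and $f$, such that the following holds for every Jukes–Cantor tree with $n\ge n_0$ leaves and all $\lambda_e\ge f$.*

1. *If $k_0\le k\le n^c$, then LCM with $r=\lceil k^C\ln(nk)\rceil$ returns an alignment equivalent to the true one with probability at least $1-n^{-1/2}$. It uses at most $nr$ subset trees, and the merger takes time $n(k\log n)^{O(1)}$.*
2. *Let $k\le\exp(n^c)$, and let the sites be divided in advance into blocks with lengths between $k_0$ and $\ell\le n^c$. Run LCM on each block, with the same references and $r=\lceil\ell^C\ln(nk)\rceil$. With probability at least $1-n^{-1/2}$, every block is recovered up to equivalence.*

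**Proof.** Part 1 is the case of a single block, so we prove part 2. Put
$$\varepsilon=\ell^{-9J-10},\qquad C=18J+22,\qquad\rho=\tfrac34\ln(20m^2\ell r/\varepsilon).$$
Then $r\varepsilon^2\ge\ell^2\ln(nk)$.

*The references are far apart.* At most $2^{2\rho/f}$ other leaves lie within distance $2\rho$ of a given leaf. The probability that some two references are this close is thus at most $(mr)^22^{2\rho/f}/n$. For large $n$ the numerator is $n^{O(c)}$, where the implied constant depends only on $\Phi$ and $f$. Choose $c$ so that the numerator is at most $n^{1/4}$, which also ensures $mr\le n$. We now fix references whose pairwise distances exceed $2\rho$, and we fix one block.

*Most reference sequences are uniform.* Give each reference $u$ an independent uniform *ideal* sequence $y_u$, independent of the cuts. Generate the data as in Definition 1, but let each piece that contains references take its state from the ideal sequence of the first such reference. The data then have the correct distribution.

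For a reference $u$, consider the initial segments of length $\rho$ of the paths from $u$ to the other references. Call $u$ *isolated* if all these segments are cut at every site of the block. In that case $x_u=y_u$. A reference fails to be isolated with probability at most
$$\ell\,mr\,e^{-4\rho/3}=\varepsilon/(20m).\tag{3}$$
The segments of different references are disjoint, so these events are independent. By Chernoff's bound, at most $\varepsilon r/10$ references fail to be isolated, except with probability $e^{-\varepsilon r/60}$.

*The hypotheses of Theorem 1 hold.* Consider the following events.

- For every $\alpha\ne0$, the mean of $\chi_\alpha$ over the ideal landmark sequences is at most $\varepsilon/10$ in absolute value.
- For **all** sequences $x,x'$, the average $\frac1r\sum_i\sum_tp_t(x,y_{R_i})p_t(x',y_{R_i})$ is within $\varepsilon/10$ of $K(x,x')$.
- For all taxa $a\ne b$, the agreement $M_{ab}$ is within $\varepsilon/10$ of its expectation given the alignment.

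Each quantity is an average of $r$ independent bounded terms, conditionally on the alignment in the third case. By Hoeffding's inequality, all three events hold except with probability
$$2(4^\ell+16^\ell+n^2)\,e^{-r\varepsilon^2/200}.$$
Because the second event covers all pairs of sequences, dependence between the references and the other taxa does not matter.

On these events, the sequences of $\mathcal L\cup\{a\}$ have all nontrivial character means bounded by $3\varepsilon/10+1/r\le\varepsilon$. For $a\ne b$, at most two groups contain $a$ or $b$, and at most $\varepsilon r/10$ groups differ from their ideal versions. Hence
$$|M_{ab}-K(x_a,x_b)|\le3\varepsilon/10+2/r\le\varepsilon/2 .$$
The diagonal entry adds at most $r^{-1/2}\le\varepsilon/2$ to the root mean square error of a row. So Theorem 1 applies.

For large $k_0$, the failure probabilities for one block sum to at most $1/(nk)$. There are at most $k$ blocks, so the total is at most $n^{-3/4}+n^{-1}\le n^{-1/2}$. ∎

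**Corollary 1.** *Under the hypotheses of Theorem 2, let $\Psi$ be any method that takes the full alignment as input. There is a merger whose output distribution is within $n^{-1/2}$ of that of $\Psi$ in total variation, on every such tree and at the same sequence length. It runs in polynomial time if $\Psi$ does.*

**Proof.** Apply an independent, uniformly random symmetry to each block returned by LCM, and run $\Psi$. When LCM succeeds, this has the same effect as applying random symmetries to the true blocks. Doing so leaves the Jukes–Cantor distribution unchanged. ∎

The individual trees used by LCM are nearly worthless. Fix $a$, $i$, and a block. With probability $1-o(1)$, the taxon $a$ and the members of $R_i$ are pairwise more than $2\rho$ apart. Their sequences are then within $m^2\ell e^{-8\rho/3}=o(1)$ of uniform in total variation. For $m=4$, symmetry implies that $t_i(a)$ is the correct quartet tree with probability at most $1/3+o(1)$.

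## 4. LCM-BOOSTING STANDARD METHODS

### 4.1. Responsive base methods

A distance method has *positive safety radius* if, for some $\xi>0$, it returns the true topology whenever $\max|d_{ab}-\lambda_{ab}|<\xi\min_e\lambda_e$. The three base methods of Huson *et al.* (1999, Theorem 1) have this property. One may take $\xi=1/2$ for Neighbor-Joining (Atteson, 1999) and for the Buneman method, and $\xi=1/8$ for any 3-approximation to the $L_\infty$-nearest tree.

We assume that the taxa are presented in random order and that ties are broken at random. Undefined distances may be replaced by any rule that uses only the Hamming distances within the subset.

**Theorem 3.** *For each fixed $m\ge4$, the following methods are symmetric and responsive:*

1. *every distance method with positive safety radius, applied to Jukes–Cantor distances;*
2. *Jukes–Cantor maximum likelihood, with edge lengths optimized over $[0,\infty]$;*
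3. *maximum parsimony, when $m=4$.*

**Proof.** Hamming distances, likelihoods, and parsimony scores are unchanged by symmetries, so these methods are symmetric.

For parts 1 and 2, take any binary topology $t$. Give its internal edges length 1 and its pendant edges length $\frac3{16}\ln k-b/2$. All interleaf distances are then at least $\frac38\ln k-b$, and
$$\theta_{ij}\ge e^{4(b-m)/3}k^{-1/2}.$$
We show that $t$ is returned with probability at least $0.9$ when $b$ is a large constant. Two different topologies then satisfy Definition 4 with $\eta=0.8$.

By Chebyshev's inequality, with probability at least $0.9$ we have $|\hat\theta_{ij}-\theta_{ij}|\le3m/\sqrt k$ for all pairs. For large $b$, all $d_{ij}$ are then defined and differ from $\lambda_{ij}$ by less than $\xi$. This proves part 1.

For part 2, let $\pi$, $\hat\pi$, and $\pi'$ be the true, empirical, and fitted distributions of a site pattern. Then
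$$\mathrm{KL}(\hat\pi\|\pi')\le\mathrm{KL}(\hat\pi\|\pi)\le\chi^2(\hat\pi\|\pi),$$
and the last quantity has mean $(4^m-1)/k$. By the inequalities of Markov and Pinsker, with probability at least $0.9$ the total variation distance between $\pi'$ and $\pi$ is $O(k^{-1/2})$, with a constant independent of $b$. The same bound holds for the errors in the fitted $\theta_{ij}$. For large $b$, the fitted distances are therefore within $1/4$ of the true ones. By the four-point condition, the fitted tree resolves every quartet as $t$ does.

For part 3, let $\theta_{12}=\theta=e^{4b/3}k^{-1/2}$, and give taxa 3 and 4 infinite pendant edges. Parsimony chooses the split supported by the most sites. A site supports $12|34$ with probability $3(1+3\theta)/64$, and each other split with probability $3(1-\theta)/64$. For large $b$, Chebyshev's inequality shows that $12|34$ is returned with probability at least $0.9$. Exchanging taxa 2 and 3 gives the second tree. ∎

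Parsimony is statistically inconsistent on four taxa (Felsenstein, 1978). This does not conflict with Theorem 2, in which the number of taxa is large compared with the length of a block.

### 4.2. Logarithmic sequence lengths

At logarithmic lengths we can reduce the number of subsets, if the merger may run $\Phi$ on sequences that it has itself produced. We count each such run as one step.

**Theorem 4.** *Let $\Phi$ be symmetric and responsive, fix $f,c_1>0$, and let $k=\lceil c_1\ln n\rceil$. On Jukes–Cantor trees with all $\lambda_e\ge f$, the alignment can be recovered up to equivalence from $O(n\log^2n)$ subset trees, in polynomial time and with probability $1-o(1)$. The subsets are chosen independently of the data.*

**Proof.** Choose references as in Theorem 2, and run both phases on the reference taxa only. This uses $(\log n)^{O(1)}$ subsets and recovers the reference sequences up to a symmetry. Applying that symmetry to the whole alignment changes no output probability of $\Phi$, so we may regard these sequences as known.

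For each remaining taxon $a$, use only $t_1(a),\dots,t_{r'}(a)$, where $r'=\lceil C'\ln^2n\rceil$ and $C'$ is a large constant. For $x\in\Omega$, let $\mathbf p(x)$ be the vector with entries $p_t(x,x_{R_i})$, indexed by $i\le r'$ and $t$.

We claim that these vectors are well separated. Let $x$ and $x'$ differ at some site. A random $\alpha$ of weight $j\ge1$ is nonzero there with probability $j/k$. Given its other entries, at least one of the three nonzero values at that site makes $\chi_\alpha(x+x')=-1$. By Lemma 1,
$$\mathbb E_R\sum_t\big(p_t(x,R)-p_t(x',R)\big)^2=2\sum_\alpha\kappa_{|\alpha|}\big(1-\chi_\alpha(x+x')\big)\ge w/k .$$
By (3), the first $r'$ groups equal their ideal versions except with probability $r'\varepsilon/20=o(1)$. Put $\zeta=wr'/k$. For ideal groups, $\|\mathbf p(x)-\mathbf p(x')\|^2$ is a sum of independent terms in $[0,2]$ with total mean at least $\zeta$. By Chernoff's bound, it is at least $\zeta/2$ for all $x\ne x'$, except with probability $16^ke^{-\zeta/16}$.

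Now condition on the alignment. Let $\mathbf e$ be the indicator vector of the observed trees of $a$, so that $\mathbb E\mathbf e=\mathbf p(x_a)$. For $x\ne x_a$, put $\mathbf v=\mathbf p(x)-\mathbf p(x_a)$. The inner product $\langle\mathbf e-\mathbf p(x_a),\mathbf v\rangle$ is a sum of independent centered terms. The $i$th has range at most $2\|\mathbf v_i\|$, where $\mathbf v_i$ is the part of $\mathbf v$ indexed by $i$. By Hoeffding's inequality, the sum exceeds $\|\mathbf v\|^2/4$ with probability at most $e^{-\|\mathbf v\|^2/32}\le e^{-\zeta/64}$. Otherwise
$$\|\mathbf e-\mathbf p(x)\|^2-\|\mathbf e-\mathbf p(x_a)\|^2\ge\|\mathbf v\|^2/2\ge\zeta/4 .$$

For large $C'$, both $16^ke^{-\zeta/16}$ and $n4^ke^{-\zeta/64}$ are $o(1)$. Every $x_a$ is then the sequence whose vector is nearest to $\mathbf e$. There are only $4^k=n^{O(1)}$ candidates. Their vectors can be estimated to entrywise accuracy $1/n$ by polynomially many runs of $\Phi$, and this accuracy preserves the minimizer. ∎

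We use the following theorem of Daskalakis *et al.* (2011), stated in our units. It applies to Jukes–Cantor data by grouping the nucleotides into two pairs. The constant $\frac38\ln2$ is the Kesten–Stigum bound.

*Fix $0<\Delta\le f\le g<\frac38\ln2$ and $\delta>0$. There is a polynomial time method that, from $O(\log n)$ sites, recovers with probability at least $1-\delta$ every tree whose edge lengths are multiples of $\Delta$ in $[f,g]$.*

**Corollary 2.** *For this class of trees, and for every symmetric, responsive base method on four taxa, a polynomial time merger recovers the true topology with probability at least $1-\delta-o(1)$ from $O(\log n)$ sites and $O(n\log^2n)$ quartet trees. The quartets are chosen independently of the data.*

**Proof.** Recover the alignment by Theorem 4, apply a random symmetry, and run the method just cited. ∎

## 5. LOWER BOUNDS

### 5.1. Methods confined to reliable disks

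Join two taxa when $\hat\theta_{ab}\ge3\sqrt{(\ln n)/k}$. This gives the threshold graph of Huson *et al.* at $q=\frac38\ln(k/(9\ln n))$, which is roughly where distance estimates cease to be uniformly reliable.

**Definition 7.** *A method is* **disk-limited** *if it sees only the components of this graph and, for each component separately, its alignment up to equivalence.*

This allows any merger and any symmetric base methods, on subsets of any size, provided that each subset lies within one component.

**Theorem 5.** *Let $g>0$, $n=4\cdot2^h$, and $k\le(n/4)^{16g/(3\ln2)}$. For every disk-limited method, there is a Jukes–Cantor tree with all edge lengths $g$ that it recovers with probability at most $1/3+n^{-2}$.*

**Proof.** Take four complete binary trees of height $h$, and join their roots by each of the three quartet topologies. Leaves in different subtrees have $\theta_{ab}\le e^{-8gh/3}\le k^{-1/2}$. By Hoeffding's inequality, such a pair is joined with probability at most $n^{-9/2}$. So, except with probability $n^{-2}$, the method's input is a function of the four separate equivalence classes of the subtree alignments.

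Within a subtree, each leaf sequence is the root sequence plus the changes along its path, added in $\Omega$. Translation by the root sequence is a symmetry, so the equivalence class depends only on the changes inside that subtree. The joint distribution of the four classes is therefore the same for all three topologies. The average success probability is at most $1/3+n^{-2}$. ∎

For small $g$, these trees satisfy the hypotheses of Corollary 2. The polynomial cost thus comes from discarding unreliable subsets, and not from keeping subsets small.

Theorem 5 also shows that responsiveness cannot be replaced by consistency. Modify Neighbor-Joining to return the star unless all $\hat\theta_{ab}\ge k^{-1/4}$. This method is consistent, but for $k\ge81\ln^2n$ every merger of its trees is disk-limited.

### 5.2. The number of subsets

**Theorem 6.** *Fix $m$ and $f>0$. Let a merger receive one tree for each of $Q$ subsets of size $m$, chosen independently of the data, on a Jukes–Cantor tree with all $\lambda_e\ge f$.*

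1. *Recovering every topology with probability $1/2$ requires $Q=\Omega(n\log n)$.*
2. *If $\log k=o(n)$, recovering the alignment up to equivalence with probability $1/2$ requires $Q=\Omega(nk)$.*
3. *If every subset tree is the true induced subtree, recovering every topology with probability $1/2$ requires $Q=\Omega(n^3)$.*

**Proof.** Once the subsets and the merger's random choices are fixed, there are $e^{O(Q)}$ possible outputs. There are $e^{\Theta(n\log n)}$ topologies, which gives part 1.

Conditioning on the internal states shows that every alignment has probability at most $p^{nk}$, where $p=(1+3e^{-4f/3})/4<1$. An equivalence class has at most $k!\,24^k$ members, and hence probability $e^{-\Omega(nk)}$. This gives part 2.

For part 3, label a caterpillar at random, and consider the three taxa at one end. Their three resolutions induce the same subset trees unless some subset contains all three. The success probability is thus at most $1/3+Q\binom m3/\binom n3$. ∎

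Since $Q\le\binom nm$, part 2 shows that a polynomial restriction on $k$ is necessary in part 1 of Theorem 2. Part 3 is a known obstruction (Emamjomeh-Zadeh and Kempe, 2018; Arvanitakis *et al.*, 2026), included for comparison. In the setting of Corollary 2, $O(n\log^2n)$ *estimated* quartet trees do what requires $\Omega(n^3)$ *correct* ones.

## 6. RELATED WORK

Polynomial sequence length guarantees begin with the short quartet methods of Erdős *et al.* (1999), who also showed that $\Omega(\log n)$ sites are necessary. Huson *et al.* (1999) introduced boosting by disk-covering, and Warnow *et al.* (2001) extended it to a general class of exponentially converging base methods. These methods use distances to select subsets whose trees are correct. Warnow (2018) surveys later supertree and divide-and-conquer methods. We know of no earlier published logarithmic guarantee for a merger that sees only topologies on subsets of bounded size.

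Logarithmic guarantees were obtained through ancestral reconstruction by Mossel (2004) and Daskalakis *et al.* (2011), and for maximum likelihood by Roch and Sly (2017). Corollary 2 inherits its assumptions on edge lengths from Daskalakis *et al.* Theorem 2 needs neither a grid nor an upper bound. Closest in spirit is Roch (2010), who showed that pairwise distances retain enough information for logarithmic reconstruction in a comparable regime.

Roch *et al.* (2019) showed that standard summaries of estimated gene tree topologies can be inconsistent when genes have bounded length. Part 2 of Theorem 2 concerns a different input, with many taxa and many subset trees for each gene.

Several ingredients of the proof have precedents. Measuring similarity by the agreement of random hashes is the principle of Charikar (2002), and Kleindessner and von Luxburg (2017) build kernels from the agreement of triplet comparisons. Araya and De Castro (2019) recover latent distances on a sphere from the degree-one eigenspace of a kernel. The comparison of kernel and covariance matrices in Lemma 3 is standard (Rosasco *et al.*, 2010). Lemma 4 adapts the independence condition that Kueng and Tropp (2021) use to factor sign matrices. The new steps are the use of saturated subsets as hashes, the passage from responsiveness to low-weight eigenvalues in Lemma 1, and the isolation of weight one in Lemma 2.

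Several problems remain open. We do not know whether quartet trees computed from unblocked sequences much longer than $n^c$ still permit optimal topology estimation. Our proof uses the full symmetry of the Jukes–Cantor model, and it does not cover unequal base frequencies or invariant sites. Finally, it would be valuable to find a merger that exploits correlated errors at realistic values of $n$, without first decoding the alignment.
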